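# Multi-agent RL with Fewer Communication Rounds than States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game with $S$ states and $n$ agents who each have $A$ actions, about $SA$ episodes suffice to learn a coarse correlated equilibrium (CCE), although there are $A^n$ joint actions. Xiong and Singh (2026) study agents who can read their rewards only during communication rounds. Their algorithm for cooperative games avoids the joint action space, but its number of rounds grows with $S$. We ask whether this growth is necessary, and we determine the trade-off between rounds and samples up to logarithmic factors.

Fix $n$ and an accuracy $\varepsilon$ with $\varepsilon n\notin\mathbb Z$. Let returns lie in $[0,1]$, and let the horizon be about $n\log^2S$. With $R$ rounds, the sample complexity of an $\varepsilon$-CCE is $\widetilde\Theta(SA^{\lceil(1-\varepsilon)n\rceil})$ for every $R$ between $\mathrm{polylog}(SA)$ and $S/\mathrm{polylog}(SA)$. It drops to $\widetilde\Theta(SA)$ once $R\ge S\cdot\mathrm{polylog}(SA)$. We also find how much cooperation removes this obstacle. Suppose that the private part of each agent's return is at most $\alpha$. Then every accuracy $\varepsilon>\alpha$ can be reached with $\widetilde O(SA)$ episodes and a number of rounds independent of $S$, whereas every $\varepsilon<\alpha$ requires $\widetilde\Omega(S)$ rounds or $\widetilde\Omega(SA^{(1-\varepsilon/\alpha)n})$ episodes.

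## 1 Introduction

A learner that models the joint actions of $n$ agents pays a factor $A^n$ in samples. This is known as the curse of multiagency. V-learning removes the factor by letting each agent learn a value function and run a bandit algorithm at every state (Jin et al., 2021; Song et al., 2021). It needs feedback after every episode.

Xiong and Singh (2026) consider systems in which feedback is expensive. Rewards accumulate in a buffer, and the cost of an algorithm is the number of communication rounds in which the buffer is read. For Markov Cooperative Games (MCGs), they avoid the joint action space through the V-learning framework of Wang et al. (2023), which recomputes the policy whenever the visit count of some state doubles. Under a suboptimality-gap assumption, their bound is $\widetilde O(n^{1/4}S^2H^3\varepsilon^{-3/4})$ rounds, where $H$ is the horizon.

Their focus is the exponent of $\varepsilon$, but in a large environment the dependence on $S$ dominates. A single agent has no such cost, since it can explore all states of a layer in parallel. This suggests the following question.

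> *Must an algorithm that avoids the joint action space communicate about once per state?*

The answer is yes for general Markov games. It is no when the agents' rewards agree to within the target accuracy. Table 1 summarizes the bounds.

**Table 1.** Dependence on $S$ and $A$, with $k=\lceil(1-\varepsilon)n\rceil$ and $\varepsilon n\notin\mathbb Z$.

| | Games | Sample complexity | Communication cost |
|---|---|---|---|
| Jin et al. (2021); Song et al. (2021) | General-sum | $\widetilde O(SA)$ | Every episode |
| Qiao and Wang (2024) | Two-agent zero-sum | $\widetilde O(S^2A^2)$, leading term | Independent of $S$ |
| Xiong and Singh (2026) | Cooperative, gap assumption | $\widetilde O(S^2A)$ | $\widetilde O(S^2)$ |
| Theorem 5.1 | General-sum | $\widetilde\Omega(SA^k)$ | Any $R\le S/\mathrm{polylog}(SA)$ |
| Theorem 5.2 | General-sum | $\widetilde O(SA^k)$ | $O(\log A)$ |
| Theorem 5.3 | General-sum | $\widetilde O(SA)$ | $\widetilde O(S)$ |
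| Theorem 5.5 | Private returns at most $\alpha<\varepsilon$ | $\widetilde O(SA)$ | $O(\log A)$ |

Our contributions are as follows.

- We begin with games in which every agent has two actions. We show that an approximate CCE requires exponentially many samples in $n$ or exponentially many rounds in $H$. In particular, any algorithm with polynomial sample complexity needs $S^{1-o(1)}$ rounds.
- We then determine the trade-off for a fixed number of agents and constant accuracy. Below about $S$ rounds, the exponent of $A$ is exactly $\lceil(1-\varepsilon)n\rceil$, and above about $S$ rounds it is $1$. For $\varepsilon<1/n$, the full curse of multiagency therefore returns. The lower bound holds even in games where each agent has a dominant policy and all agents can earn the maximum return together.
- Finally, we consider a team reward plus private rewards of size $\alpha$. We show that $\alpha$ is the threshold accuracy for avoiding both the joint action space and the dependence of communication on $S$.

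## 2 Related Work

**Markov Games.** Model-based algorithms have sample complexity proportional to the number of joint actions (Liu et al., 2021). V-learning avoids this (Bai et al., 2020; Jin et al., 2021; Song et al., 2021), as does its policy-replay variant (Wang et al., 2023). Our Algorithm 2 is a batched form of stage-based V-learning (Mao et al., 2022). Zhang et al. (2023) study V-learning with delayed rewards. Our algorithm for nearly cooperative games is the coordinate ascent method of Song et al. (2021) with a low-communication subroutine.

**RL with Few Batches.** The closest earlier work is that of Qiao and Wang (2024) on two-agent zero-sum games. They explore in $O(H)$ batches with a sample size proportional to the product of the action counts. They also show that $\widetilde O(\sqrt N)$ regret over $N$ episodes needs $\Omega(H/\log_AN+\log\log N)$ batches, as in the single-agent case (Zhang et al., 2022). Barnea et al. (2026) identify the horizon as the threshold number of phases for reward-free exploration of an MDP. These lower bounds are at most linear in $H$. Ours is nearly linear in $S$ and can be exponential in $H$. Our exploration routine combines policy covers (Agarwal et al., 2020) with the no-regret algorithm of Even-Dar et al. (2009).

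**Sequential Work.** Combination locks are a standard source of lower bounds in RL. Our arrangement of locks is inspired by bisection in refereed games (Feige and Kilian, 1997; Canetti et al., 2011) and by tree-based proofs of sequential work (Cohen and Pietrzak, 2018). We also use standard polynomial fingerprints. No cryptographic assumption is needed.

## 3 Preliminaries

A Markov game has $n\ge2$ agents, $S$ states, horizon $H$ and a fixed initial state $s_1$. Each agent has $A\ge2$ actions, and $\mathcal A$ denotes the set of joint actions. The transitions $\mathbb P_h(\cdot\mid s,\boldsymbol a)$ and the deterministic rewards $r_{i,h}(s,\boldsymbol a)\ge0$ are unknown. We normalize so that each agent's return, meaning its total reward, is at most $1$ on every possible trajectory.

A policy may depend on past states and actions and on shared randomness. We write $V_i^\pi$ for agent $i$'s expected return. We write $V_i^{\dagger\times\pi_{-i}}$ for the most it can earn by deviating alone, without access to the shared randomness.

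**Definition 3.1 (Equilibrium Gap).** Let $\mathrm{Gap}(\pi)=\max_i(V_i^{\dagger\times\pi_{-i}}-V_i^\pi)$. A policy with gap at most $\varepsilon$ is an $\varepsilon$-CCE. If it is also a product policy, it is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE).

We use the communication model of Xiong and Singh (2026). An *$(N,R)$-algorithm* plays at most $N$ episodes, holds at most $R$ communication rounds between or after them, and outputs a policy. A reward becomes known at the first round after it is earned. Our lower bounds allow a central controller who sees all states and actions immediately. Our algorithms need only the current state and a shared random seed between rounds. Computation is not charged.

## 4 A Base Case: Two Actions per Agent

### 4.1 Lock Trees

The hard games are built on a complete binary tree of depth $d$. A node is a binary string $v$ of length at most $d$, and its height is $j(v)=d-|v|$. Each internal node holds a lock. Opening it leads to the right child $v1$, and failing leads to the left child $v0$.

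The leaf $1^d$ is the *goal*. The *audit leaf* of an internal node $v$ is $v01^{j(v)-1}$, which is reached by failing at $v$ and then opening every later lock. Thus every leaf other than the goal audits the last failure on its path.

**Definition 4.1 (Lock Tree).** A lock tree is a random Markov game, determined by independent keys $\kappa_v$, with the following properties.

1. Each episode walks from the root to a leaf. At an internal node $v$, the agents make one or more guesses, each determined by the current state and joint action. The walk moves to $v1$ as soon as a guess opens the lock, and to $v0$ if none does.
2. Whether a guess opens the lock depends only on the guess and $\kappa_v$. Any fixed guess does so with probability at most $p_v$.
3. Apart from this, $\kappa_v$ affects only the rewards at the audit leaf of $v$.

To learn a key from rewards, the agents must first solve the left subtree. Only then can they start on the right subtree, so the number of rounds doubles with each level. The alternative is to guess blindly. We call $v$ *picked* if its lock is opened before any reward from its audit leaf has been communicated.

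**Lemma 4.2.** Consider an algorithm that holds at most $R$ rounds and makes at most $T$ guesses in a lock tree. Then
$$\sum_v\frac{\Pr(v\text{ is picked})}{p_v}\le2T.\tag{1}$$
Moreover, in every run that visits the goal,
$$R+\sum_{v\text{ picked}}2^{j(v)-1}\ge2^d-1.\tag{2}$$

**Forcing the Agents to the Goal.** We must also rule out equilibria in which the agents give up on a lock. We choose rewards so that each agent can secure return $1$ on its own, while all agents can win together only at the goal, up to a small error.

Let $\kappa_v$ be uniform in $\{0,1\}^n$. The guess at $v$ is the joint action, and it opens the lock if it agrees with $\kappa_v$ in at least $3n/4$ coordinates.

The state consists of the node and a *record*, whose initial value is fixed arbitrarily. A failure overwrites the record with the names and actions of $m=\lceil4\ln(4d)\rceil$ agents, drawn independently and uniformly. Opening a lock leaves the record unchanged.

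At the audit leaf of $v$, agent $i$ earns $0$ if the record shows it playing an action other than $\kappa_{v,i}$, and earns $1$ otherwise. At the goal, everyone earns $1$. There are no other rewards.

### 4.2 Theoretical Results

**Theorem 4.3.** Let $d\ge1$, $A=2$, $H=d+1$ and $S\ge2^{d+1}(2n)^m$. Suppose that an $(N,R)$-algorithm returns a $\frac1{2n}$-CCE with probability at least $0.9$ in every game with these parameters. Then
$$R\ge2^d-1\qquad\text{or}\qquad N+1\ge\frac{e^{n/8}}{9d}.$$

For $n=d^2$, these games have $S=2^{d+O(\log^2d)}$ states, and $e^{n/8}$ is superpolynomial in $S$. Hence an algorithm that uses $\mathrm{poly}(n,S,A,H,1/\varepsilon)$ episodes needs $S^{1-o(1)}$ rounds. On the same games, V-learning needs only $S\cdot\mathrm{polylog}(S)$ episodes in total. Communicating after every episode is therefore nearly optimal here.

## 5 General Markov Games

We now fix $n$ and $\varepsilon$ and let $S$ and $A$ grow.

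**Theorem 5.1.** Fix $n\ge2$ and $\varepsilon\in(0,1)$, and let $k=\lceil(1-\varepsilon)n\rceil$. There is a constant $C=C(n,\varepsilon)$ such that the following holds with $\Lambda=C\log_2^C(SA)$. Let $H\ge n\log_2^2S$. If an $(N,R)$-algorithm with $1\le R\le S/\Lambda$ returns an $\varepsilon$-CCE with probability at least $0.9$ in every game, then
$$N\ge SA^k/\Lambda.$$

The proof makes two changes to the base case. First, the record stores a short fingerprint of every agent's behavior, which gives hardness at constant accuracy. Second, a lock of height $j$ gets a secret $j$-bit address, which must be entered into the state. Picking this lock saves about $2^j$ rounds and now costs about $2^jA^k$ guesses. There are only $2^{d-j}$ such locks, so the addresses enlarge the state space by just a factor $O(d)$.

The next two algorithms show that both quantities in Theorem 5.1 are tight.

**Few Rounds.** Algorithm 1 builds sets $K_h$ of states that can be reached reliably, together with policies $\mu_h$ that reach them. It runs natural policy gradient with a reward for reaching states that the current policy rarely visits. The current policy earns little of this reward by construction. Since regret is small, no policy earns much of it on average, so little is left unexplored.

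An episode *survives to step $h$* if $s_g\in K_g$ for all $g<h$. To *probe step $g$* means to follow $\mu_g$ before step $g$ and then play a uniformly random joint action. Sample sizes are given in Appendix B.1.

> **Algorithm 1: Cover-and-Solve$(\beta)$**
>
> 1. Set $\zeta=\beta/(15H)$, $T=\lceil H^2\ln|\mathcal A|/\zeta^2\rceil$, $\eta=\sqrt{8\ln|\mathcal A|/T}$ and $K_1=\{s_1\}$.
> 2. For $h=2,\dots,H$, let $\pi^1$ be uniform and repeat for $t=1,\dots,T$:
>    - (a) Run $\pi^t$ and **communicate**. Let $W_t$ contain each state $s$ such that at least a $\zeta/S$ fraction of these episodes survive to step $h$ and have $s_h=s$.
>    - (b) For each $g<h$, probe step $g$ and continue with $\pi^t$. Then **communicate**. For $(s,\boldsymbol a)\in K_g\times\mathcal A$, let $\widehat Q_g^t(s,\boldsymbol a)$ be the fraction of probes of this pair that stay in $K_{g+1},\dots,K_{h-1}$ and have $s_h\notin W_t$.
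>    - (c) For $g<h$ and $s\in K_g$, set $\pi_g^{t+1}(\boldsymbol a\mid s)\propto\pi_g^t(\boldsymbol a\mid s)\exp(\eta\widehat Q_g^t(s,\boldsymbol a))$.
>
>    After the $T$ iterations, set $K_h=\bigcup_tW_t$ and $\mu_h=\mathrm{Unif}(\pi^1,\dots,\pi^T)$.
> 3. Probe every step, using separate fresh episodes for each, and **communicate**.
> 4. Set $\widehat V_{i,H+1}=0$, and set $\widehat V_{i,h}=0$ outside $K_h$. For $h=H,\dots,1$ and $s\in K_h$, form the one-step game whose payoffs are the averages of $r_{i,h}+\widehat V_{i,h+1}(s_{h+1})$ over the probes of step $h$. Let $\pi_h(\cdot\mid s)$ be a Nash equilibrium of this game, and let $\widehat V_{i,h}(s)$ be its payoffs.
> 5. **Return** $\pi$, playing a fixed action outside the sets $K_h$.

To lower the exponent from $n$ to $k$, we apply Algorithm 1 to each of the $n$ cyclic intervals of $k$ agents, with all other agents frozen at a fixed action. The output is the uniform mixture of the resulting $n$ policies.

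**Theorem 5.2.** Let $1\le k\le n$ and $\beta,\delta\in(0,1)$. With probability at least $1-\delta$, this mixture is a $(1-k/n+\beta)$-CCE. It is found with $O(kH^5\log A/\beta^2)$ rounds and $\widetilde O(SA^k)\cdot\mathrm{poly}(n,H,1/\beta)$ episodes.

**Many Rounds.** Algorithm 2 runs V-learning in batches of about $A$ episodes. The visits to each pair $(h,s)$ are divided into *stages*. Within a stage, each agent runs a batched version of EXP3 (Auer et al., 2002). Below, $\iota$ is a sufficiently large multiple of $\log(nSAH/(\varepsilon\delta))$, and $\mathrm{clip}$ denotes projection onto $[0,1]$.

> **Algorithm 2: Batched V-learning$(\varepsilon)$**
>
> 1. Set $\xi=\varepsilon/(90H)$, $B=\lceil2A\iota/\xi\rceil$, $M=\lceil B\iota/\xi^2\rceil$, $R=\lceil SM/(\xi B)\rceil$ and $\eta=\xi/(5B)$.
> 2. For $h\le H$, initialize $p_{i,h}(\cdot\mid s)$ to be uniform, $\overline V_{i,h}=1$ and $\underline V_{i,h}=0$. Both estimates are $0$ at step $H+1$.
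> 3. Repeat $R$ times:
>    - (a) Play $B$ episodes with the product policy $\pi_{i,h}=(1-\xi)p_{i,h}+\xi/A$, and **communicate**. For each episode $e$, compute $Y^e_{i,h}=r^e_{i,h}+\overline V_{i,h+1}(s^e_{h+1})$ and $Z^e_{i,h}=r^e_{i,h}+\underline V_{i,h+1}(s^e_{h+1})$.
>    - (b) For each $(i,h,s)$, let $G(a)=\sum_eY^e_{i,h}\mathbb 1\{s_h^e=s,a^e_{i,h}=a\}/\pi_{i,h}(a\mid s)$, summed over the batch. Update $p_{i,h}(a\mid s)\propto p_{i,h}(a\mid s)\exp(\eta G(a))$.
>    - (c) For each $(h,s)$ whose current stage has at least $M$ visits, take averages over the stage and set $\overline V_{i,h}(s)=\mathrm{clip}(\mathrm{avg}\,Y^e_{i,h}+14\xi)$ and $\underline V_{i,h}(s)=\mathrm{clip}(\mathrm{avg}\,Z^e_{i,h}-14\xi)$ for all $i$. Reset each $p_{i,h}(\cdot\mid s)$ to uniform and begin a new stage.
> 4. **Return** the certified policy defined in Appendix B.3.

**Theorem 5.3.** With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-CCE. It uses $\widetilde O(SH^3/\varepsilon^3)$ rounds and $\widetilde O(SAH^4/\varepsilon^4)$ episodes.

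Together, the three theorems give the trade-off.

**Corollary 5.4.** Fix $n\ge2$ and $\varepsilon\in(0,1)$ with $\varepsilon n\notin\mathbb Z$, and let $H=\lceil n\log_2^2S\rceil$. Let $N^*(R)$ be the least $N$ for which some $(N,R)$-algorithm returns an $\varepsilon$-CCE with probability at least $0.9$ in every game. For some $\Lambda=\mathrm{polylog}(SA)$,
$$N^*(R)=\begin{cases}\widetilde\Theta\big(SA^{\lceil(1-\varepsilon)n\rceil}\big),&\Lambda\le R\le S/\Lambda,\\[2pt]\widetilde\Theta(SA),&R\ge S\Lambda.\end{cases}$$

**Nearly Cooperative Games.** Call a game *$\alpha$-cooperative* if $r_{i,h}=r_h+u_{i,h}$, where the team reward $r_h$ and the private rewards $u_{i,h}$ are nonnegative, and each agent's private rewards sum to at most $\alpha$ on every possible trajectory. The learner knows $\alpha$ but not the decomposition. MCGs are the case $\alpha=0$, and every game is $1$-cooperative.

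**Theorem 5.5.** Consider $\alpha$-cooperative games with $\alpha\in[0,1]$, and let $\varepsilon\in(0,1)$.

1. Suppose that $\beta=\varepsilon-\alpha>0$. With probability at least $1-\delta$, a deterministic Markov $\varepsilon$-NE can be found with $O(H^5\log A/\beta^3)$ rounds and $\widetilde O(nSA)\cdot\mathrm{poly}(H,1/\beta)$ episodes.
2. Suppose that $\varepsilon<\alpha$. Then Theorem 5.1 holds for this class with $k=\lceil(1-\varepsilon/\alpha)n\rceil$ and $C=C(n,\varepsilon/\alpha)$.

For MCGs, the first part removes both the dependence on $S$ and the suboptimality-gap assumption from the communication bound of Xiong and Singh (2026), at the cost of larger powers of $H$ and $1/\varepsilon$. The second part shows that private rewards slightly larger than the target accuracy make this impossible with polynomially many samples.

## 6 Conclusion

Breaking the curse of multiagency requires about one communication round per state, and that many rounds suffice. With fewer rounds, the agents cannot do substantially better than to learn the joint behavior of a $1-\varepsilon$ fraction of them. Cooperation removes this cost when private returns are smaller than the target accuracy.

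Several quantitative questions remain. We have not optimized the powers of $H$ and $1/\varepsilon$, and the logarithmic factor in Theorem 5.1 has degree $O(n^2)$. When $\varepsilon n$ is an integer, our upper and lower exponents differ by one.

# Appendix

## A Analysis of the Lower Bounds

### A.1 Proof of Lemma 4.2

**Cost of Picking.** Fix $v$. Condition on the other keys, the algorithm's coins and the random bits that drive the transitions, so that only $\kappa_v$ is random.

Consider the run in which lock $v$ never opens, stopped just before a reward from its audit leaf is first communicated. By Definition 4.1, what the algorithm sees in this run does not depend on $\kappa_v$. Its guesses at $v$ therefore form a fixed list $x_1,\dots,x_L$. The real run agrees with this stopped run until one of these guesses opens the lock. Hence
$$\Pr(v\text{ is picked})\le\min\{1,Lp_v\}.$$

The real run makes guess $x_{u+1}$ whenever the first $u$ guesses fail, which has probability at least $1-up_v$. So the number $T_v$ of guesses at $v$ satisfies
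$$\mathbb ET_v\ge\sum_{u=0}^{L-1}(1-up_v)_+\ge\int_0^L(1-up_v)_+\,du\ge\frac12\min\{L,1/p_v\}.$$
Thus $\Pr(v\text{ is picked})\le2p_v\mathbb ET_v$. Removing the conditioning and using $\sum_vT_v\le T$ gives (1).

**Communication Rounds.** Let $\tau(v)$ be the number of rounds held before the first visit to $v$. Let $v^+=v1^{j(v)}$ be the rightmost leaf below $v$. Let $W(v)$ be the sum of $2^{j(u)-1}$ over the picked nodes $u$ in the subtree rooted at $v$. We show by induction on $j=j(v)$ that, if $v^+$ is visited,
$$\tau(v^+)\ge\tau(v)+2^j-1-W(v).\tag{3}$$

This is trivial for $j=0$. For $j\ge1$ we have $v^+=(v1)^+$, so the induction hypothesis gives
$$\tau(v^+)\ge\tau(v1)+2^{j-1}-1-W(v1).\tag{4}$$

If $v$ is picked, then $W(v)\ge2^{j-1}+W(v1)$. Since $\tau(v1)\ge\tau(v)$, inequality (4) implies (3).

If $v$ is not picked, then before the first visit to $v1$, the audit leaf $(v0)^+$ was visited and a round was held afterwards. The induction hypothesis for $v0$, together with $\tau(v0)\ge\tau(v)$, gives
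$$\tau(v1)\ge\tau((v0)^+)+1\ge\tau(v)+2^{j-1}-W(v0).$$
Substituting this into (4) again gives (3). At the root, (3) implies (2). ∎

### A.2 Proof of Theorem 4.3

The game of Section 4.1 is a lock tree with at most $2^{d+1}(2n)^m$ states. By Hoeffding's inequality, we may take $p_v=e^{-n/8}$.

Fix the keys and a $\frac1{2n}$-CCE $\pi$. If agent $i$ plays $\kappa_{v,i}$ at every node $v$, it earns $1$ whatever the others do. Hence $V_i^\pi\ge1-\frac1{2n}$ for every $i$. By a union bound, all agents earn $1$ with probability at least $1/2$.

When a guess fails, more than $n/4$ agents disagree with the key. The new record misses all of them with probability at most $(3/4)^m\le1/(4d)$. So, except with probability $1/4$, every record written during the episode names a disagreeing agent. In that case, some agent earns $0$ unless the episode ends at the goal. It follows that $\pi$ reaches the goal with probability at least $1/4$.

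Now draw the keys at random, run the algorithm, and play its output for one extra episode. The goal is visited with probability at least $0.9/4$, and at most $d(N+1)$ guesses are made. If $R<2^d-1$, then by (2) a visit to the goal requires a picked lock. By (1),
$$0.9/4\le2e^{-n/8}d(N+1),$$
which proves the claim. ∎

### A.3 Proof of Theorem 5.1

Set $\gamma=1-\varepsilon-(k-1)/n$, which is positive by the choice of $k$. For a depth $d\ge1$, let $\ell=d+\lceil\log_2A\rceil$, and let $q$ be the least power of two with $q\ge4n^2d\ell/\gamma$.

We identify a binary word $w$ of length at most $\ell$ with the polynomial over $\mathbb F_q$ that has these bits as coefficients. Two distinct words of the same length then satisfy $w(z)=w'(z)$ with probability at most $\ell/q$ for a uniform $z\in\mathbb F_q$.

**Locks.** The key of a node $v$ of height $j$ is a uniform pair $(y_v,\boldsymbol b_v)\in\{0,1\}^j\times[A]^n$. At $v$, the agents take up to $n$ turns. Turn $c$ has two parts.

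1. For $j$ steps, the parity of agent $c$'s action is appended to an initially empty address $y$, which is stored in the state.
2. The agents then play a joint action $\boldsymbol a$. The guess $(y,\boldsymbol a)$ opens the lock if $y=y_v$ and $a_i=b_{v,i}$ for at least $k$ agents $i$.

In turn $c$, the *word* $w_c$ of agent $c$ is $y$ followed by the $\lceil\log_2A\rceil$-bit encoding of $a_c$. The word $w_i$ of any other agent is the encoding of $a_i$. The *honest words* are defined in the same way from $(y_v,\boldsymbol b_v)$.

**Records.** The state also holds a record of $n$ entries, initially all zero, and a draft, initially empty. When a turn fails, a fresh uniform $z\in\mathbb F_q$ is drawn, and the entry $(z,w_1(z),\dots,w_n(z))$ is appended to the draft.

If all $n$ turns fail, the draft replaces the record and the walk moves to $v0$. If a turn opens the lock, the old record is kept and the walk moves to $v1$. In both cases the draft is then cleared.

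**Rewards.** At the audit leaf of $v$, the record is the one written at $v$. Agent $i$ earns $1$ if, in every entry, its stored value equals its honest word for that turn evaluated at the stored point. Otherwise it earns $0$. At the goal, everyone earns $1$. Each leaf pays once and then leads to an absorbing state with no reward.

This is a lock tree with
$$p_v=2^{-j(v)}\binom nkA^{-k},$$
and each episode makes at most $nd$ guesses.

**Size of the Game.** The number of pairs of a node and a partial address is
$$\sum_{j=0}^d2^{d-j}(2^{j+1}-1)<(d+1)2^{d+1}.$$
The record and the draft each take at most $q^{n(n+1)}$ values, and the length of the draft determines the turn. Including the absorbing state, the number of states is at most
$$S_d=(d+1)2^{d+1}q^{2n(n+1)}.$$
An episode receives its reward within $1+\sum_{j=1}^dn(j+1)\le n(d+2)^2$ steps. If $S_d\le S$, this is at most $n\log_2^2S\le H$. We add unreachable states to obtain exactly $S$.

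**Every Equilibrium Reaches the Goal.** Fix the keys and an $\varepsilon$-CCE $\pi$. An agent who always uses its honest words earns $1$ whatever the others do. Therefore $V_i^\pi\ge1-\varepsilon$ for all $i$.

Say that a *collision* occurs if, in some failed turn, an agent's word differs from its honest word but has the same value at $z$. Each $z$ is drawn after the words are chosen. So an episode has a collision with probability at most $nd\cdot n\cdot\ell/q\le\gamma/4$.

Suppose that all $n$ turns at a node fail. Then at most $k-1$ agents were honest in every turn. Indeed, if $k$ agents were, the turn of any one of them would have had the correct address and $k$ correct actions. Hence at most $k-1$ agents earn $1$ in an episode that misses the goal and has no collision. Averaging over agents gives
$$1-\varepsilon\le\Pr\nolimits_\pi(\text{goal})+\frac\gamma4+\frac{k-1}n.$$
Thus $\Pr_\pi(\text{goal})\ge3\gamma/4$.

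**Sample Complexity.** Draw the keys at random, run the algorithm, and play its output for one extra episode. The goal is visited with probability at least $0.9\cdot3\gamma/4\ge\gamma/2$.

Let $W=\sum_{v\text{ picked}}2^{j(v)-1}$. Since $2^{j(v)-1}=\binom nkA^{-k}/(2p_v)$, inequality (1) gives
$$\mathbb EW\le\binom nkA^{-k}\,nd(N+1).$$
If $R<2^{d-1}$, then by (2) a visit to the goal implies $W\ge2^{d-1}$. Markov's inequality yields
$$N+1\ge\frac{\gamma\,2^{d-2}A^k}{nd\binom nk}.\tag{5}$$

Finally, take $C$ large enough that $\Lambda\ge S_1$. The hypothesis $1\le R\le S/\Lambda$ then gives $S\ge S_1$. Choose the largest $d$ with $S_d\le S$. Then $d\le\log_2S$ and
$$S<S_{d+1}\le2^d\cdot O_{n,\varepsilon}\big(\log^{4n(n+1)+1}(SA)\big).$$
For large enough $C$, it follows that $R\le S/\Lambda<2^{d-1}$, and (5) gives $N+1\ge2SA^k/\Lambda$. Since $S\ge\Lambda$, we conclude that $N\ge SA^k/\Lambda$. ∎

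## B Analysis of the Algorithms

Theorems 5.2 and 5.5 rest on the following guarantee, which holds for any number of agents, including one.

**Lemma B.1.** With probability at least $1-\delta$, Algorithm 1 returns a Markov $\beta$-NE. It uses $O(H^5\log|\mathcal A|/\beta^2)$ rounds and $\widetilde O(S|\mathcal A|)\cdot\mathrm{poly}(H,1/\beta)$ episodes.

### B.1 Proof of Lemma B.1

The algorithm holds $2(H-1)T+1$ rounds, as claimed. Let $d_g^\pi(s)$ be the probability that $\pi$ survives to step $g$ and has $s_g=s$. The logarithmic factors below are chosen so that all concentration statements hold together with probability at least $1-\delta$.

**Sample Sizes.** Line 2(a) uses $\widetilde O(S/\zeta)$ episodes. By the multiplicative Chernoff bound,
$$s\in W_t\ \Rightarrow\ d_h^{\pi^t}(s)\ge\frac\zeta{2S},\qquad s\notin W_t\ \Rightarrow\ d_h^{\pi^t}(s)\le\frac{2\zeta}S.\tag{6}$$
Thus $\mu_h$ reaches each state of $K_h$ with probability at least $\rho=\zeta/(2ST)$. The same holds trivially for $h=1$.

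Consequently, $\widetilde O(L|\mathcal A|/\rho)$ probes of step $g$ give at least $L$ visits to every pair in $K_g\times\mathcal A$. By the Markov property, the continuations from a given pair are independent and identically distributed. We take $L=\widetilde O(H^2/\zeta^2)$ in Lines 2(b) and 3. The total number of episodes is then $\widetilde O(S|\mathcal A|)\cdot\mathrm{poly}(H,1/\beta)$.

**Coverage.** Fix $h$ and define $J_t(\pi)=\sum_{s\notin W_t}d_h^\pi(s)$. By (6), $J_t(\pi^t)\le2\zeta$. Let $Q_g^t(s,\boldsymbol a)$ be the probability that $\widehat Q_g^t(s,\boldsymbol a)$ estimates. Hoeffding's inequality gives $|\widehat Q_g^t-Q_g^t|\le\zeta/H$ on $K_g\times\mathcal A$.

The quantity $J_t(\pi)$ is the value of $\pi$ in the MDP that stops on leaving $K_1,\dots,K_{h-1}$ and pays $\mathbb 1\{s_h\notin W_t\}$ at step $h$. For any Markov joint policy $\pi$, the performance difference identity (Kakade and Langford, 2002) states that
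$$J_t(\pi)-J_t(\pi^t)=\sum_{g<h}\sum_{s\in K_g}d_g^\pi(s)\big\langle\pi_g(\cdot\mid s)-\pi_g^t(\cdot\mid s),\,Q_g^t(s,\cdot)\big\rangle.$$
The weights $d_g^\pi(s)$ do not depend on $t$, and they sum to at most $1$ for each $g$.

With our step size, exponential weights has regret at most $\sqrt{T\ln|\mathcal A|/2}$ on any $T$ gain vectors in $[0,1]^{\mathcal A}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applying this to the vectors $\widehat Q_g^t(s,\cdot)$ at each $(g,s)$ gives
$$\frac1T\sum_tJ_t(\pi)\le2\zeta+H\left(\sqrt{\frac{\ln|\mathcal A|}{2T}}+\frac{2\zeta}H\right)\le5\zeta.$$

Every $W_t$ is contained in $K_h$. So the probability that $\pi$ first leaves the sets at step $h$ is at most $\min_tJ_t(\pi)\le5\zeta$. Summing over $h$, every Markov joint policy leaves the sets with probability at most $5H\zeta=\beta/3$.

**Equilibrium Gap.** Consider the truncated game that ends, with no further reward, as soon as $s_h\notin K_h$. Given the outcome of Line 2, the function $\widehat V_{i,h+1}$ takes values in $[0,H]$ and is independent of the fresh probes of step $h$. By Hoeffding's inequality, each payoff in Line 4 is within $\beta/(3H)$ of $(r_{i,h}+\mathbb P_h\widehat V_{i,h+1})(s,\boldsymbol a)$.

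Each $\pi_h(\cdot\mid s)$ is a Nash equilibrium for these payoffs. Backward induction therefore shows that, in the truncated game, agent $i$ earns at least $\widehat V_{i,1}(s_1)-\beta/3$ under $\pi$ and at most $\widehat V_{i,1}(s_1)+\beta/3$ under any deviation.

Removing the truncation cannot lower a value, and it raises the value of any Markov policy by at most $\beta/3$. A best response to $\pi_{-i}$ can be taken to be Markov. Hence $\mathrm{Gap}(\pi)\le\beta$. ∎

### B.2 Proof of Theorem 5.2

Each of the $n$ restricted games has $A^k$ joint actions. Apply Lemma B.1 to each with failure probability $\delta/n$, and let the $n$ runs share their communication rounds.

Agent $i$ belongs to exactly $k$ of the intervals. It gains at most $\beta$ by deviating from each of those $k$ policies, and at most $1$ by deviating from any other. Its gain against the mixture is therefore at most $\beta+1-k/n$. ∎

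### B.3 Proof of Theorem 5.3

The bounds on $R$ and on $N=RB$ follow from the choice of parameters. A superscript $e$ on a policy or an estimate denotes its value during episode $e$. We identify a stage with the set of episodes in which its visits occur. A completed stage $D$ satisfies
$$M\le|D|\le M+B\le(1+\xi)M,\tag{7}$$
and the upper bound also holds for an unfinished stage.

**Certified Policy.** Following Bai et al. (2020) and Mao et al. (2022), define a policy $\sigma_h^e$ for steps $h,\dots,H$ as follows. At state $s$, let $D$ be the last stage of $(h,s)$ completed before the batch containing $e$. Draw $e'$ uniformly from $D$ using shared randomness, play $\pi_h^{e'}(\cdot\mid s)$, and continue with $\sigma_{h+1}^{e'}$. If there is no such stage, play uniformly from then on. The output is $\sigma_1^e$ for a uniform $e\in[N]$.

**Concentration.** Let $X_1,\dots,X_N\in[0,c]$ be adapted random variables with conditional means $x_e$, and let $\lambda\in(0,1]$. With probability at least $1-2\exp(-\iota)$,
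$$\Big|\sum_e(X_e-x_e)\Big|\le\lambda\sum_ex_e+\frac{c\iota}\lambda.\tag{8}$$
Indeed, $\exp(u)\le1+u+u^2$ for $|u|\le1$. So the conditional mean of $\exp(\pm\lambda X_e/c)$ is at most $\exp((\pm\lambda+\lambda^2)x_e/c)$, and Markov's inequality applies to the two resulting supermartingales.

Whether episode $e$ belongs to a given stage of $(h,s)$ is determined before its actions at step $h$. We may therefore restrict the sums in (8) to a stage, or to the visits in a batch, by inserting indicators. By the choice of $\iota$, all applications below hold together with probability at least $1-\delta$.

**Regret within a Stage.** Fix $i$, $h$, $s$ and a completed stage $D$, and drop these indices. For $e\in D$, let
$$y^e(a)=\mathbb E_{\boldsymbol a_{-i}\sim\pi^e_{-i}}\big[(r+\mathbb P\,\overline V^e_{h+1})(s,a,\boldsymbol a_{-i})\big]\in[0,2].$$
This is the conditional mean of $Y^e\mathbb 1\{a^e=a\}/\pi^e(a)$, which is at most $c=2A/\xi$. Note that $c\iota\le B$.

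Applying (8) to a batch with $\lambda=1$ gives $G(a)\le5B$, so $\eta G(a)\le\xi$. Applying it to the stage with $\lambda=\xi$ gives
$$\sum_{e\in D}y^e(a)\le\sum G(a)+2\xi|D|+B/\xi,$$
where unlabelled sums run over the batches of the stage.

The weights $p$ start uniform, and $\exp(u)\le1+(1+\xi)u$ on $[0,\xi]$. Hence
$$\eta\sum G(a)-\ln A\le\sum\ln\langle p,\exp(\eta G)\rangle\le(1+\xi)\eta\sum\langle p,G\rangle\le\frac{1+\xi}{1-\xi}\,\eta\sum_{e\in D}Y^e.$$
The last step uses $p(a)\le\pi(a)/(1-\xi)$. We have $\frac{1+\xi}{1-\xi}\le1+3\xi$, $Y^e\le2$ and $B\iota/\xi\le\xi|D|$. Combining these bounds, for every action $a$,
$$\sum_{e\in D}y^e(a)\le\sum_{e\in D}Y^e+8\xi|D|+\frac{6B\iota}\xi\le\sum_{e\in D}Y^e+14\xi|D|.\tag{9}$$

Similarly, let $z^e$ be the conditional mean of $Z^e\in[0,2]$. Applying (8) with $\lambda=\xi$ gives
$$\sum_{e\in D}z^e\ge\sum_{e\in D}Z^e-4\xi|D|.\tag{10}$$

**Validity of the Estimates.** Let $V_h^e(s)$ be agent $i$'s value under $\sigma_h^e$, and let $V_h^{\dagger,e}(s)$ be its best-response value. We claim that, for every $e$ and every $s$ reachable at step $h$,
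$$\underline V_h^e(s)\le V_h^e(s)\qquad\text{and}\qquad V_h^{\dagger,e}(s)\le\overline V_h^e(s).$$

We use backward induction on $h$. Both true values lie in $[0,1]$, so the claim is trivial when no stage has been completed. Otherwise, let $D$ be the last completed stage. Revealing $e'$ to the deviator after step $h$ can only help it. The induction hypothesis therefore gives
$$V_h^{\dagger,e}(s)\le\max_a\frac1{|D|}\sum_{e'\in D}y^{e'}(a),\qquad V_h^e(s)\ge\frac1{|D|}\sum_{e'\in D}z^{e'}.$$
The claim follows from (9), (10) and Line 3(c).

**Equilibrium Gap.** The updates preserve $\overline V\ge\underline V$. Define
$$\Delta_h=\sum_{e=1}^N(\overline V_h^e-\underline V_h^e)(s_h^e).$$
By the claim, agent $i$ gains at most $\Delta_1/N$ by deviating from the output.

The first stage of each state contributes at most $2M$ to $\Delta_h$. Each visit in the stage following a completed stage $D$ contributes at most
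$$28\xi+\frac1{|D|}\sum_{e\in D}(\overline V_{h+1}^e-\underline V_{h+1}^e)(s_{h+1}^e).$$
By (7), there are at most $(1+\xi)|D|$ such visits. The stages at step $h$ are disjoint, and $SM\le\xi N$. Therefore
$$\Delta_h\le2SM+28\xi N+(1+\xi)\Delta_{h+1}\le30\xi N+(1+\xi)\Delta_{h+1}.$$
Since $\Delta_{H+1}=0$ and $(1+\xi)^H\le3$, we obtain $\Delta_1/N\le90H\xi=\varepsilon$. ∎

### B.4 Proof of Corollary 5.4

Let $k=\lceil(1-\varepsilon)n\rceil$. Since $\varepsilon n\notin\mathbb Z$, the number $\beta=\varepsilon-(1-k/n)$ is a positive constant. Theorems 5.1 and 5.2 give the first case, and Theorem 5.3 gives the upper bound in the second.

The remaining lower bound is standard. Let agent 1 walk down a binary tree with at least $S/4$ leaves, steering by the parity of its actions. One uniformly random pair of a leaf and an action pays it $1$, and all other rewards are $0$. An $\varepsilon$-CCE plays this pair with probability at least $1-\varepsilon$. Any algorithm plays it within $N+1$ episodes with probability at most $4(N+1)/(SA)$. Playing the output for one extra episode gives $N+1\ge0.9(1-\varepsilon)SA/4$. ∎

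### B.5 Proof of Theorem 5.5

**Upper Bound.** Start from any deterministic Markov policy $\pi$ and repeat the following steps.

1. For every agent $i$, freeze the others at $\pi_{-i}$ and run Algorithm 1 on the resulting MDP with accuracy $\beta/5$. The $n$ runs share their rounds. Choosing pure maximizers in Line 4 gives a deterministic policy $\pi_i'$ whose value is within $\beta/5$ of a best response.
2. With one more round and $\widetilde O(n/\beta^2)$ episodes, estimate each gain $V_i^{\pi_i'\times\pi_{-i}}-V_i^\pi$ to within $\beta/5$.
3. If some estimate exceeds $\alpha+\beta/2$, let one such agent switch to $\pi_i'$. Otherwise return $\pi$.

On return, $\mathrm{Gap}(\pi)\le\alpha+\beta/2+2\beta/5<\varepsilon$.

A switch raises the mover's value by more than $\alpha+3\beta/10$, and the private part of that value rises by at most $\alpha$. So the expected team return, which lies in $[0,1]$, rises by more than $3\beta/10$. There are therefore fewer than $4/\beta$ switches, and we stop the algorithm if this number is ever reached. Lemma B.1 and a union bound over the $O(n/\beta)$ calls and estimates complete the proof.

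**Lower Bound.** Multiply all rewards in the games of Theorem 5.1 by $\alpha$. The resulting games are $\alpha$-cooperative with team reward $0$. An $\varepsilon$-CCE of a scaled game is an $(\varepsilon/\alpha)$-CCE of the original, so Theorem 5.1 applies with accuracy $\varepsilon/\alpha$. ∎
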